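# Exact worst-case gain conditions for integral Nash equilibrium control of a class of multi-agent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krilašević and Grammatico showed that integral control steers agents $\dot x_i=-x_i+B_iu_i$ to the Nash equilibrium of an unconstrained strongly monotone game if every integral time constant $\tau_i$ is large enough. We ask which agents really have to be slow. On any interaction graph, the full-information loop is globally exponentially stable for all games with a $\mu$-strongly monotone, $L$-Lipschitz pseudo-gradient and $L^2/\mu\le\rho$ if and only if $\tau_i+\tau_j\ge2\rho$ on every edge. An agent may therefore use an arbitrarily high gain if its neighbors are slow enough. When only the non-potential part of the game is bounded and the inputs have dimension at least two, the exact condition becomes $\sqrt{\tau_i}+\sqrt{\tau_j}\ge2\sqrt\rho$. For smooth costs, fast non-resonant dithers and a suitably tuned estimator, the same conditions characterize semi-global practical exponential stability when the agents measure only their costs.

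## 1. Introduction

In feedback Nash equilibrium seeking, each agent adjusts the input of its own plant using a measured or estimated gradient of its cost. The plant transients interfere with this adjustment, and the usual remedy is to make all the adjustments slow. This is done in extremum seeking [Krstić and Wang (2000)], in its extension to games [Frihauf et al. (2012)], and, through the sampling period, in online feedback equilibrium seeking [Belgioioso et al. (2022)].

The integral Nash equilibrium seeking control (I-NESC) of [Krilašević and Grammatico (2019)], built on the estimator of [Guay and Dochain (2017)], lets each agent choose its own integral time constant $\tau_i$. Its analysis requires $\min_i\tau_i\ge\tau^*$, and the extension in [Krilašević and Grammatico (2021)] also takes all gains small. Selfish agents, however, tune their own controllers. If one of them raises its gain, the guarantee is lost, however cautious the others are. Can slow agents compensate for fast ones, and by how much must they slow down?

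The closed loop is a heavy-ball system driven by the pseudo-gradient. The closest general result we know is [Attouch and Maingé (2011), Thm. 2.1]. It states that the solutions of $\ddot z+\gamma\dot z+\nabla\phi(z)+A(z)=0$ converge to an equilibrium, if one exists, when $\phi$ is smooth and convex, $A$ is $\beta$-cocoercive and $\beta\gamma^2>1$. In the inner product weighted by the $\tau_i$, this gives the condition $\min_i\tau_i>L^2/\mu$ for a $\mu$-strongly monotone, $L$-Lipschitz pseudo-gradient. Cocoercivity also underlies [Boţ and Csetnek (2016)] and the momentum-based schemes of [Ochoa and Poveda (2021)]. For linear mechanical systems, [Shapiro (2005)] bounds the admissible asymmetry of the stiffness matrix.

Arbitrary gains are allowed in [Bianchi and Dörfler (2024)] for feedback optimization, under a dominance condition. Graph conditions for parameter-independent stability of passive second-order networks appear in [Koerts et al. (2017)]. Neither work describes how the gains of competing agents trade off against each other.

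**Contribution.** We determine this trade-off for the model of [Krilašević and Grammatico (2019)].

- We prove global exponential stability for nonlinear games under conditions on pairs of neighbors. They impose no lower bound on $\min_i\tau_i$, and the guaranteed decay rate does not depend on it (Theorem 1).
- We show that these conditions are necessary and sufficient for two classes of games, the second with vector inputs. For vector inputs on graphs covered by triangles, we also show that cocoercivity permits no compensation at all (Theorem 2).
- For smooth costs, fast non-resonant dithers and a specified estimator tuning, we prove that I-NESC is semi-globally practically exponentially stable exactly when the full-information loop is globally exponentially stable (Theorem 3).

**Notation.** Norms are Euclidean or spectral, $\operatorname{col}$ stacks vectors, and $\mathrm i$ is the imaginary unit. For positive numbers $a_1,\dots,a_N$, the letter $a$ denotes $\operatorname{diag}(a_1I_{m_1},\dots,a_NI_{m_N})$. The vector $(z_i,0)$ has block $z_i$ in position $i$ and zeros elsewhere. $B^+$ is the pseudoinverse of $B$.

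## 2. Problem setup

The agents $i\in\mathcal I=\{1,\dots,N\}$ have dynamics and cost outputs

$$\dot x_i=-x_i+B_iu_i,\qquad y_i=h_i(x),\tag{1}$$

where $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. Let $\mathcal G=(\mathcal I,\mathcal E)$ be an undirected graph without loops, with neighbor sets $\mathcal N_i$. The game is played *on $\mathcal G$*: the function $h_i$ depends only on $x_i$ and on $x_j$, $j\in\mathcal N_i$. The complete graph imposes no restriction.

Put $B=\operatorname{diag}(B_1,\dots,B_N)$. Agent $i$ wants to minimize its steady-state cost $h_i(Bu)$ over $u_i$. Every game below satisfies the two standing assumptions of [Krilašević and Grammatico (2019)].

*Standing Assumption 1 (Regularity).* Each $h_i$ is differentiable in $x_i$, and $F_{\rm x}=\operatorname{col}(\nabla_{x_i}h_i)$ is Lipschitz continuous.

*Standing Assumption 2 (Strong monotonicity).* The pseudo-gradient $F(u)=B^\top F_{\rm x}(Bu)$ satisfies $(F(u)-F(v))^\top(u-v)\ge\mu\|u-v\|^2$ for all $u,v$, with $\mu>0$.

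Let $L$ be a Lipschitz constant of $F$. The unique Nash equilibrium $u^*$ is the zero of $F$, and we write $\xi^*=(Bu^*,u^*)$. The map $F$ is $\beta$-cocoercive, with $\beta>0$, if $(F(u)-F(v))^\top(u-v)\ge\beta\|F(u)-F(v)\|^2$ for all $u,v$. This always holds with $\beta=\mu/L^2$.

**Definition 1 (Splitting).** An *$\ell$-splitting* is a representation $F=\nabla\Phi+C$ in which $\Phi$ is continuously differentiable, $C$ is $\ell$-Lipschitz, and each block $C_i$ depends only on $u_i$ and on $u_j$, $j\in\mathcal N_i$. It is *separable* if $\Phi(u)=\sum_i\Phi_i(u_i)$.

We require neither convexity of $\Phi$ nor monotonicity of $C$. Every game has a separable splitting with

$$\ell^2=L^2-\mu^2.\tag{2}$$

To see this, take $\Phi(u)=\frac\mu2\|u\|^2$, expand $\|F(u)-F(v)-\mu(u-v)\|^2$, and use strong monotonicity. Non-separable splittings can have much smaller constants. A potential game has $\ell=0$, and an affine $F$ with Jacobian $A$ has $\ell=\frac12\|A-A^\top\|$.

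## 3. Gain conditions for integral Nash equilibrium seeking control

We first treat agents that measure their partial gradients, and then agents that measure only their costs.

### 3.1 Full-information case

The integral law is

$$\tau_i\dot u_i=-B_i^\top\nabla_{x_i}h_i(x),\qquad\tau_i>0.\tag{3}$$

With $\xi=(x,u)$, the loop (1), (3) is *globally exponentially stable* (GES) with rate $\lambda>0$ if, for some $M\ge1$, all solutions satisfy

$$\|\xi(t)-\xi^*\|\le Me^{-\lambda t}\|\xi(0)-\xi^*\|.$$

For $\rho>0$, consider the conditions

$$\tau_i+\tau_j\ge2\rho\quad\text{for all }\{i,j\}\in\mathcal E,\tag{4}$$

$$\sqrt{\tau_i}+\sqrt{\tau_j}\ge2\sqrt\rho\quad\text{for all }\{i,j\}\in\mathcal E.\tag{5}$$

**Theorem 1 (Convergence under edge conditions).** *Let $F$ have an $\ell$-splitting and let $\rho>\ell^2/\mu$. Suppose that either*

*(a) the splitting is separable and (4) holds, or*

*(b) condition (5) holds.*

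*Then the loop (1), (3) is GES, with a rate that depends only on $\mu,L,\ell,\rho$ and $\max_i\tau_i$.*

**Proof.** See Appendix A. ∎

The overshoot constant $M$ may depend on $\min_i\tau_i$. The proof uses a property that a general monotone operator lacks: each block $F_i$ is a gradient in the agent's own variable. This allows us to include weighted costs of the fast agents in the Lyapunov function.

**Theorem 2 (Exact gain regions).** *Fix $\mathcal G$, matrices $B_i$ of full column rank, time constants $\tau_i>0$ and a number $\rho>0$.*

*(a) The loop is GES for every game on $\mathcal G$ with $L^2/\mu\le\rho$ if and only if (4) holds.*

*(b) Let $m_i\ge2$ for all $i$. The loop is GES for every game on $\mathcal G$ that has an $\ell$-splitting with $\ell^2/\mu<\rho$ if and only if (5) holds.*

*(c) Let $m_i\ge2$ for all $i$, and let every agent lie on a triangle of $\mathcal G$. The loop is GES for every game on $\mathcal G$ whose pseudo-gradient is $\beta$-cocoercive with $1/\beta<\rho$ if and only if $\min_i\tau_i\ge\rho$.*

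*In each case, if the condition fails, then some quadratic game in the class has unbounded closed-loop solutions.*

**Proof.** See Appendix B. ∎

Sufficiency in (c) is an exponential version of the criterion of Attouch and Maingé. Necessity in (c) shows that part (a) cannot be derived from the cocoercivity constant alone.

**Corollary 1 (Agents with unrestricted gains).** *Consider the class in Theorem 2(a) and a set $\mathcal U\subseteq\mathcal I$. The time constants outside $\mathcal U$ can be fixed so that the loop is GES for all games in the class and all positive $(\tau_i)_{i\in\mathcal U}$ if and only if no two agents of $\mathcal U$ are neighbors. In that case every neighbor of $\mathcal U$ needs $\tau_j\ge2\rho$, and setting $\tau_j=2\rho$ for all $j\notin\mathcal U$ suffices.*

**Proof.** Apply Theorem 2(a), and for necessity let $\tau_i\to0$, $i\in\mathcal U$, in (4). ∎

Thus, on a graph with at least one edge, the smallest safe common time constant is $\rho$. The smallest one that stays safe when any single agent retunes is exactly $2\rho$. For the class in Theorem 2(b), the corresponding values are $\rho$ and $4\rho$.

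*Remark 1 (Proportional action).* This tolerance can be lost when proportional action is added. Take two scalar agents with $B=I$ and $F(u)=(\mu u_1+\ell u_2,\ \mu u_2-\ell u_1)$, and let agent 2 add $-kF_2(x)$ to its input. The characteristic polynomial is

$$\big(\tau_1s(s+1)+\mu\big)\big(\tau_2s(s+1)+\mu(1+k\tau_2s)\big)+\ell^2(1+k\tau_2s).$$

Its roots sum to $-2-k\mu$. As $\tau_1\to0$, two roots have finite limits with sum $-1-k\mu-k\ell^2/\mu$, so the sum of the other two tends to $k\ell^2/\mu-1$. For every $\tau_2$, any gain $k>\mu/\ell^2$ therefore destabilizes the loop once agent 1 is fast enough. This is a full-information counterpart of the instability under small proportional gains observed in [Krilašević and Grammatico (2019)].

### 3.2 Limited information case

Now agent $i$ measures only $y_i$. With $\phi_i=\operatorname{col}(1,u_i)$, $e_i=y_i-\hat y_i$ and $\hat\theta_i=\operatorname{col}(\hat\theta_i^0,\hat\theta_i^1)\in\mathbb R^{1+m_i}$, the I-NESC law reads

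$$
\begin{aligned}
u_i&=\hat u_i+d_i(\omega t),&\tau_i\dot{\hat u}_i&=-\hat\theta_i^1,\\
\dot{\hat y}_i&=\phi_i^\top\hat\theta_i+K_ie_i+c_i^\top\dot{\hat\theta}_i,&\dot c_i&=-K_ic_i+\phi_i,\\
\dot\Sigma_i&=c_ic_i^\top-k_i\Sigma_i+\sigma_iI,&\dot{\hat\theta}_i&=\Sigma_i^{-1}(c_ie_i-\sigma_i\hat\theta_i).
\end{aligned}\tag{6}
$$

This is the original scheme with an unrestricted parameter set and with its auxiliary state $\hat\eta_i$ initialized at zero, where it stays. We use the tuning

$$K_i=k_i=\omega,\quad\sigma_i=\omega^{-3},\quad\Sigma_i(0)=\omega^{-3}I,\quad c_i(0)=\hat\theta_i(0)=0,\quad e_i(0)=0.\tag{7}$$

*Assumption 1 (Smooth costs).* Each $h_i$ is differentiable in $x$, with a locally Lipschitz gradient.

*Assumption 2 (Non-resonant dithers).* The components of $d_i$ are linearly independent trigonometric polynomials whose frequencies are odd multiples of a positive integer $\nu_i$. For $j\in\mathcal N_i$, no frequency of $d_j$ is an odd multiple of $\nu_i$.

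For example, let the $k$-th component of $d_i(s)$ be $\sin((2k-1)\nu_is)$, and give neighbors different powers of two as their $\nu_i$.

Some condition relating the dithers of different agents is unavoidable. Two identical scalar agents with $h_1=h_2=(x_1-1)^2+(x_2+1)^2$ and the same dither, tuning and initial state remain on the line $x_1=x_2$. The equilibrium state $(1,-1)$ is not on that line.

**Theorem 3 (Same gains with cost measurements).** *Let Assumptions 1 and 2 hold and fix $\tau_i>0$. The following are equivalent.*

*(i) The full-information loop (1), (3) is GES.*

*(ii) There are $M',\lambda'>0$ with the following property. For every $r>0$ there are $\omega^*,D>0$ such that, for $\omega\ge\omega^*$ and $\|\xi(0)-\xi^*\|\le r$, the solution of (1), (6), (7) exists for all $t\ge0$ and $\xi=(x,\hat u)$ satisfies*

$$\|\xi(t)-\xi^*\|\le M'e^{-\lambda't}\|\xi(0)-\xi^*\|+D/\omega.\tag{8}$$

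**Proof.** See Appendix C. ∎

The counterexamples in Theorem 2 are quadratic and so satisfy Assumption 1. Hence, among games satisfying that assumption, the three gain regions are also exact for property (ii). The dither amplitudes need not be small.

## 4. Example

The three-agent game simulated in [Krilašević and Grammatico (2019)] has $B=I$, a complete graph, and an affine pseudo-gradient with Jacobian

$$A=\begin{bmatrix}3&1.5&1\\-2&3&1\\-2.5&-1&3\end{bmatrix}.$$

Here $\mu=3-\sqrt{10}/4\approx2.209$ and $L^2/\mu>10.3$. The time constants used there, $(5,10,15)$, violate the condition $\min_i\tau_i>L^2/\mu$.

The separable splitting with $\Phi(u)=\frac32\|u\|^2$ has $\ell^2=\|A-3I\|^2<11.3$. By Theorem 1(a), the full-information loop is GES whenever $\tau_i+\tau_j\ge10.24$ for all $i\ne j$. This covers $(5,10,15)$. It also covers $(\tau_1,10.24,10.24)$ for every $\tau_1>0$.

The splitting into symmetric and skew-symmetric parts has $\ell^2=7.125$, so Theorem 1(b) covers every common time constant of at least $3.23$.

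Sinusoidal dithers with the original frequency ratios $4:5:6$ satisfy Assumption 2. By Theorem 3, all these time constants remain admissible for I-NESC with the tuning (7) and sufficiently large $\omega$.

## 5. Conclusion

For agents of the form (1) in games with a given bound on $L^2/\mu$, worst-case stability of integral Nash equilibrium seeking is decided by the average time constant on each edge. The regions found are exact for classes of games, and a particular game may tolerate higher gains. If $\mu$ and $L$ are prescribed separately, the threshold $(L^2-\mu^2)/\mu$ from (2) is still sharp for a common time constant, by (B.2) below. We have not determined the exact region for prescribed $\mu$ and $L$ with unequal gains. Unequal plant time constants and input constraints also remain open.

## Appendix A. Proof of Theorem 1

We reduce the loop to a second-order system, remove a suitable gradient from $C$, and build a Lyapunov function from the corresponding potential.

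### Reduction

Translate the variables so that $\xi^*=0$. Strong monotonicity makes $F$ injective, so $B$ has full column rank. Put $z=B^+x$ and $x^\perp=x-Bz$. Then $\dot x^\perp=-x^\perp$ and

$$\dot z=u-z,\qquad\tau\dot u=-F(z)+\delta(t),\qquad\|\delta(t)\|\le\delta_0e^{-t}.\tag{A.1}$$

Here $\delta=B^\top(F_{\rm x}(Bz)-F_{\rm x}(x))$, and $\delta_0$ is a fixed multiple of $\|x^\perp(0)\|$. It suffices to prove, for some $\lambda\in(0,1)$ and every continuous input $\delta$ obeying this bound, that

$$\|(z,u)(t)\|\le Me^{-\lambda t}\big(\|(z,u)(0)\|+\delta_0\big).\tag{A.2}$$

### A weighted decomposition

**Lemma 1.** *Let $C$ be continuously differentiable and $\ell$-Lipschitz, with $C(0)=0$. Suppose that each $C_i$ is a gradient in $z_i$ and depends only on $z_i$ and on $z_j$, $j\in\mathcal N_i$. Let $a_i>0$ satisfy $a_i+a_j\ge2$ on every edge. Then there is a continuously differentiable $\Psi$ such that*

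$$C=\nabla\Psi+aQ,\qquad\|Q(z)\|\le\ell\|z\|\quad\text{for all }z.$$

**Proof.** Divide the agents into the fast set $\mathcal F=\{i:a_i<1\}$ and the slow set $\mathcal S=\mathcal I\setminus\mathcal F$. For every $k\in\mathcal I$, put

$$\alpha_k=|a_k-1|,\qquad\gamma_k=\frac{\alpha_k}{1+\alpha_k},\qquad w_k=\sqrt{\alpha_k(1+\alpha_k)}.$$

Both $\gamma_k$ and $w_k$ increase with $\alpha_k$. The edge condition gives

$$i\in\mathcal F,\ j\in\mathcal N_i\quad\Longrightarrow\quad j\in\mathcal S\ \text{ and }\ \alpha_j\ge\alpha_i>0.\tag{A.3}$$

For $i\in\mathcal F$, let $H_i(z)=\int_0^1z_i^\top C_i(sz_i,z_{-i})\,ds$. Since $C_i$ is a gradient in $z_i$, we have $\nabla_{z_i}H_i=C_i$. Define

$$\Psi(z)=\sum_{i\in\mathcal F}\big(\alpha_iH_i(z)+a_i\gamma_iH_i(z_i,0)\big),\qquad Q=a^{-1}(C-\nabla\Psi).$$

Fix $z$, and write $C_k=C_k(z)$, $C_i^0=C_i(z_i,0)$ and $g_j=\nabla_{z_j}\Psi(z)$. By (A.3), no two fast agents are neighbors. Therefore

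$$
\begin{aligned}
Q_i&=(1-\gamma_i)C_i+\gamma_i(C_i-C_i^0),&&i\in\mathcal F,\\
Q_j&=(1-\gamma_j)C_j+\gamma_j(-g_j/\alpha_j),&&j\in\mathcal S_+,
\end{aligned}
$$

where $\mathcal S_+=\{j\in\mathcal S:\alpha_j>0\}$. An agent with $\alpha_j=0$ has no fast neighbor, so $Q_j=C_j$. Convexity of the squared norm gives

$$\|Q\|^2\le\sum_{k\in\mathcal I}(1-\gamma_k)\|C_k\|^2+\sum_{i\in\mathcal F}\gamma_i\|C_i-C_i^0\|^2+\sum_{j\in\mathcal S_+}\frac{\|g_j\|^2}{w_j^2}.\tag{A.4}$$

*The first two sums.* For $r\in(0,1)$, let $\mathcal F_r=\{i\in\mathcal F:\gamma_i>r\}$. Let $z^r$ agree with $z$ on $\mathcal F_r$ and vanish elsewhere. By (A.3), every neighbor $j$ of $\mathcal F_r$ is slow and has $\gamma_j>r$. Hence $C_i(z^r)=C_i^0$ for $i\in\mathcal F_r$, and $C_k(z^r)=0$ whenever $\gamma_k\le r$. Keeping only these blocks in $\|C(z)-C(z^r)\|^2\le\ell^2\|z-z^r\|^2$, we obtain

$$\sum_{k:\gamma_k\le r}\|C_k\|^2+\sum_{i\in\mathcal F_r}\|C_i-C_i^0\|^2\le\ell^2\Big(\|z\|^2-\sum_{i\in\mathcal F_r}\|z_i\|^2\Big).$$

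Integration over $r\in(0,1)$ bounds the first two sums in (A.4) by

$$\ell^2\|z\|^2-\ell^2\sum_{i\in\mathcal F}\gamma_i\|z_i\|^2.\tag{A.5}$$

*The third sum.* For $i\in\mathcal F$, we have $C_i(sz_i,z_{-i})=C_i(sz_{\mathcal F},z_{\mathcal S})$. Thus $g_j=\sum_{i\in\mathcal F}\alpha_iJ_{ij}^\top z_i$, where

$$J_{ij}=\int_0^1\frac{\partial C_i}{\partial z_j}(sz_{\mathcal F},z_{\mathcal S})\,ds,\qquad i\in\mathcal F,\ j\in\mathcal S_+.$$

The matrix $J$ is an average of submatrices of Jacobians of $C$, so $\|J\|\le\ell$.

Let $\tilde J_{ij}=(w_i/w_j)J_{ij}$. We bound $\tilde J$ by a Fourier argument familiar from the theory of operator equations [Bhatia et al. (1983)]. If $J_{ij}\ne0$, then $w_i\le w_j$ by (A.3), and so

$$\frac{w_i}{w_j}=e^{-|\ln w_i-\ln w_j|}=\int_{\mathbb R}w_i^{\mathrm is}\,w_j^{-\mathrm is}\,\frac{ds}{\pi(1+s^2)}.$$

Hence $\tilde J$ is an average of matrices obtained by multiplying $J$ on both sides by diagonal unitary matrices, and $\|\tilde J\|\le\ell$. Since $\alpha_i/w_i=\sqrt{\gamma_i}$, we have $g_j/w_j=\sum_i\tilde J_{ij}^\top\sqrt{\gamma_i}\,z_i$. The third sum in (A.4) is therefore at most $\ell^2\sum_{i\in\mathcal F}\gamma_i\|z_i\|^2$. Adding (A.5) proves the lemma. ∎

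### The Lyapunov function

The function below reweights the quadratic terms used in [Krilašević and Grammatico (2019)] and adds a potential, as in [Attouch and Maingé (2011)]. Our potential can be indefinite, so positivity needs a separate argument.

**Lemma 2.** *Let $b_i\in[\underline b,\overline b]\subset(0,\infty)$ and $\kappa\in[0,1)$. Suppose that $P$ is continuously differentiable and*

$$(I+b)F=\nabla P+2(b\tau)^{1/2}R,\qquad\|R(z)\|^2\le\kappa^2z^\top F(z).\tag{A.6}$$

*Then (A.2) holds. The constant $M$ depends only on $\mu,L,\kappa,\underline b,\overline b,\tau$. The rate $\lambda$ depends only on $\mu,L,\kappa,\underline b,\overline b$ and $\max_i\tau_i$.*

**Proof.** Normalize $P(0)=0$. Put $v=u-z$, $p=(b\tau)^{1/2}v$ and

$$V=\tfrac12u^\top\tau u+\tfrac12\|p\|^2+P(z).$$

Since $u+bv=z+(I+b)v$, along (A.1) we have

$$
\begin{aligned}
\dot V&=-z^\top F(z)-\|p\|^2-2p^\top R(z)+(u+bv)^\top\delta\\
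&\le-(1-\kappa)\big(\mu\|z\|^2+\|p\|^2\big)+(u+bv)^\top\delta.
\end{aligned}\tag{A.7}
$$

*Upper bound.* By (A.6), $\|R(z)\|\le\sqrt L\|z\|$, so

$$\|\nabla P(z)\|\le\Big((1+\overline b)L+2\big(\overline bL\max_i\tau_i\big)^{1/2}\Big)\|z\|.$$

Moreover, $\frac12u^\top\tau u\le\max_i\tau_i\|z\|^2+\|p\|^2/\underline b$. Hence $V\le K(\mu\|z\|^2+\|p\|^2)$ for some $K\ge1$ that depends only on $\mu,L,\underline b,\overline b$ and $\max_i\tau_i$.

*Lower bound.* Put $\bar z=(I+b)^{-1}z$. Completing the square gives

$$V=\tfrac12(v+\bar z)^\top(I+b)\tau(v+\bar z)+W(z),\qquad W(z)=\tfrac12z^\top b\tau\bar z+P(z).$$

With $\bar p=(b\tau)^{1/2}\bar z$, (A.6) yields

$$\bar z^\top\nabla W(z)=\|\bar p\|^2-2\bar p^\top R(z)+z^\top F(z)\ge(1-\kappa^2)\mu\|z\|^2.$$

Integrate along the curve $s\mapsto e^{-s(I+b)^{-1}}z$, $s\ge0$, which tends to zero and has norm at least $e^{-s}\|z\|$. This gives $W(z)\ge\frac12(1-\kappa^2)\mu\|z\|^2$. So $V$ is bounded below by a positive multiple of $\|(z,u)\|^2$.

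Now (A.7) gives $\dot V\le-2\lambda V+K'\sqrt V\,\delta_0e^{-t}$ for a constant $K'$, with $\lambda=(1-\kappa)/(2K)\le\frac12$. The comparison lemma applied to $\sqrt V$ yields (A.2). ∎

### Conclusion of the proof

Adding a linear function to $\Phi$, we may assume $C(0)=0$. Each $C_i=F_i-\nabla_{z_i}\Phi$ is a gradient in $z_i$. Suppose first that $C$ is continuously differentiable.

*Case (a).* Apply Lemma 1 with $a=\tau/\rho$. Choose $\eta>0$ such that $\kappa=(1+\eta/2)\ell/\sqrt{\rho\mu}<1$, and put $b=a+\eta I$. By separability,

$$(I+b)F=\nabla P+a\big((1+\eta)Q+C\big),\qquad P=\sum_i(1+b_i)\Phi_i+(1+\eta)\Psi.$$

Since $b_i\tau_i\ge\rho a_i^2$, the remainder in (A.6) satisfies

$$\|R(z)\|\le\frac{(2+\eta)\ell}{2\sqrt\rho}\|z\|=\kappa\sqrt\mu\,\|z\|.$$

Lemma 2 applies with $\underline b=\eta$ and $\overline b=\eta+\max_i\tau_i/\rho$.

*Case (b).* Apply Lemma 1 with $a=(\tau/\rho)^{1/2}$. Then (A.6) holds with $b=I$, $P=2(\Phi+\Psi)$, $R=Q/\sqrt\rho$ and $\kappa=\ell/\sqrt{\rho\mu}$.

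If $C$ is only Lipschitz, convolve $F$, $C$ and $\nabla\Phi$ with a smooth probability density supported in a ball of radius $\varepsilon$, and subtract their values at zero. This preserves $\mu$, $L$, $\ell$, separability and the dependence on neighbors only. It also preserves the gradient properties, because line integrals around closed curves commute with convolution. So (A.2) holds for the smoothed systems, with constants independent of $\varepsilon$. The smoothed maps converge uniformly to $F$ as $\varepsilon\to0$. For a fixed input $\delta$ and initial state, the solutions of (A.1) therefore converge on bounded intervals, and (A.2) passes to the limit. ∎

## Appendix B. Proof of Theorem 2

Sufficiency in (a) follows from Theorem 1(a) and (2), and in (b) from Theorem 1(b). For (c), use the reduction (A.1) and Lemma 2 with $b=I$, $P=0$, $R=\tau^{-1/2}F$ and $\kappa^2=1/(\beta\rho)$.

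For necessity, let $A$ have symmetric diagonal blocks, with $A_{ij}=0$ for distinct non-neighbors. With $z=B^+x$, the costs

$$h_i(x)=\tfrac12z_i^\top A_{ii}z_i+\sum_{j\in\mathcal N_i}z_i^\top A_{ij}z_j$$

give $F(u)=Au$ and $\ddot z+\dot z+\tau^{-1}Az=0$.

Let $\zeta$ be an eigenvalue of $\tau^{-1}A$, and let $s_1+\mathrm is_2$ be a root of $s^2+s+\zeta$ with $s_1\ge-\frac12$. Then $(\operatorname{Im}\zeta)^2-\operatorname{Re}\zeta=s_1(s_1+1)(1+4s_2^2)$. So there are unbounded solutions if

$$(\operatorname{Im}\zeta)^2>\operatorname{Re}\zeta.\tag{B.1}$$

We specify $A$ on a few coordinates and let it equal $\mu I$ on the others, where $\mu$ is the monotonicity constant of the specified part. Below, $\tau$ is restricted to the specified coordinates. In (b) and (c), we identify two input coordinates of each agent involved with $\mathbb C$. Real diagonal entries then represent symmetric diagonal blocks.

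*Part (a).* Suppose that $\{1,2\}\in\mathcal E$ and $\tau_1+\tau_2<2\rho$. On one coordinate of each of these agents, take

$$A=\begin{bmatrix}\mu&\ell\\-\ell&\mu\end{bmatrix},\qquad L^2=\mu^2+\ell^2.$$

From the trace and determinant of $\tau^{-1}A$, condition (B.1) holds if

$$\frac{\ell^2}\mu>\frac{\tau_1+\tau_2}2+\frac{\mu(\tau_1-\tau_2)^2}{4\tau_1\tau_2}.\tag{B.2}$$

Choose $\ell^2=\mu(\rho-\mu)$. Then $L^2/\mu=\rho$, and (B.2) holds for small $\mu>0$.

*Part (b).* Suppose that (5) fails on the edge $\{1,2\}$. Put $S=\sqrt{\tau_1}+\sqrt{\tau_2}$, and choose $\mu,\ell>0$ with $S^2/4<\ell^2/\mu<\rho$. Consider the orthonormal vectors $q=(\tau_2^{1/4},\tau_1^{1/4})/\sqrt S$ and $q_\perp=(-q_2,q_1)$. For $K>0$, take

$$A=A_0+Kq_\perp q_\perp^\top,\qquad A_0=\begin{bmatrix}\mu&\mathrm i\ell\\\mathrm i\ell&\mu\end{bmatrix}.$$

This game is $\mu$-strongly monotone, and its skew part gives an $\ell$-splitting. We have

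$$\det(A-\zeta\tau)=K\,q^\top(A_0-\zeta\tau)q+\det(A_0-\zeta\tau).$$

Divide by $K$ and let $K\to\infty$. By Hurwitz's theorem, an eigenvalue of $\tau^{-1}A$ tends to

$$\zeta_\infty=\frac{q^\top A_0q}{q^\top\tau q}=\frac{\mu+2\mathrm i\ell q_1q_2}{\sqrt{\tau_1\tau_2}}.$$

Since $(\operatorname{Im}\zeta_\infty)^2/\operatorname{Re}\zeta_\infty=4\ell^2/(\mu S^2)>1$, condition (B.1) holds for large $K$.

*Part (c).* Suppose that agents $1,2,3$ form a triangle and $\tau_1<\rho'<\rho$. Let $q=(1,\varepsilon,\varepsilon)$. Let $H$ be the real symmetric matrix with zero diagonal and

$$H_{jk}=\frac{\tau_jq_j^2+\tau_kq_k^2-\tau_lq_l^2}{2q_jq_k},\qquad\{j,k,l\}=\{1,2,3\}.$$

Then $Hq=\tau q$. As $\varepsilon\to0$, all off-diagonal entries tend to infinity in modulus. Fix $\varepsilon>0$ so small that

$$\det H=2H_{12}H_{13}H_{23}\ne0,\qquad\operatorname{tr}\big((\tau^{-1}H)^2\big)>6,\qquad q^\top\tau^2q<\rho'q^\top\tau q.$$

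The eigenvalue $1$ of the traceless matrix $\tau^{-1}H$ is simple. Otherwise the spectrum would be $\{1,1,-2\}$, whose squares sum to $6$.

For $\eta>0$, take $A=\mathrm i\eta H+\eta^2H^2/\rho'$. Its diagonal is real and its Hermitian part $\eta^2H^2/\rho'$ is positive definite. Also,

$$A^*A\preceq\big(\rho'+\eta^2\|H\|^2/\rho'\big)\,\eta^2H^2/\rho'.$$

So, for small $\eta$, the game is $\beta$-cocoercive with $1/\beta<\rho$. The simple eigenvalue above has right eigenvector $q$ and left eigenvector $q^\top\tau$. First-order perturbation shows that $\tau^{-1}A$ has an eigenvalue

$$\zeta=\mathrm i\eta+\eta^2\frac{q^\top\tau^2q}{\rho'q^\top\tau q}+O(\eta^3).$$

The coefficient of $\eta^2$ is less than one, so (B.1) holds for small $\eta$. ∎

## Appendix C. Proof of Theorem 3

We write the estimator as a least-squares filter, show that its periodic response is unbiased, and conclude by averaging.

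### The estimator in fast time

Put

$$\bar c_i=\omega c_i,\quad\bar r_i=\omega(e_i+c_i^\top\hat\theta_i),\quad\bar\Sigma_i=\omega^3\Sigma_i,\quad\bar q_i=\bar\Sigma_i\hat\theta_i.$$

Let a prime denote the derivative in $s=\omega t$. Direct differentiation of (6), with (7), gives

$$
\begin{aligned}
\bar c_i'&=-\bar c_i+\phi_i,&\bar\Sigma_i'&=-\bar\Sigma_i+\bar c_i\bar c_i^\top+\omega^{-1}I,\\
\bar r_i'&=-\bar r_i+\dot y_i,&\bar q_i'&=-\bar q_i+\bar c_i\bar r_i.
\end{aligned}\tag{C.1}
$$

Initially $\bar\Sigma_i=I$ and the other three variables vanish. By (1),

$$\dot y_i=\vartheta_i(\xi)+\sum_{j\in\mathcal N_i\cup\{i\}}d_j(s)^\top\theta_{ij}(x),$$

where $\vartheta_i=\nabla h_i(x)^\top(B\hat u-x)$ and $\theta_{ij}=B_j^\top\nabla_{x_j}h_i(x)$ are locally Lipschitz.

### The periodic response

Let $(\mathcal Lf)(s)=\int_0^\infty e^{-s_1}f(s-s_1)\,ds_1$, and define

$$\tilde d_i=\mathcal Ld_i,\quad\psi_i=\operatorname{col}(1,\tilde d_i),\quad G_i=\mathcal L(\psi_i\psi_i^\top),\quad E_i=\begin{bmatrix}1&0\\\hat u_i&I\end{bmatrix}.$$

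By Assumption 2, the components of $\psi_i$ are linearly independent. So the continuous periodic matrix $G_i$ is uniformly positive definite.

Freeze $\xi$ and drop the term $\omega^{-1}I$. The periodic solution of (C.1) is then

$$c_i^\circ=E_i\psi_i,\qquad r_i^\circ=\psi_i^\top\operatorname{col}(\vartheta_i,\theta_{ii})+\sum_{j\in\mathcal N_i}\tilde d_j^\top\theta_{ij},$$

$$\Sigma_i^\circ=E_iG_iE_i^\top,\qquad q_i^\circ=E_i\,\mathcal L(\psi_ir_i^\circ).$$

Since $[0\ \ I]E_i^{-\top}=[0\ \ I]$, the lower block of $\theta_i^\circ=(\Sigma_i^\circ)^{-1}q_i^\circ$ equals

$$\theta_{ii}(x)+\sum_{j\in\mathcal N_i}Z_{ij}(s)\theta_{ij}(x),\qquad Z_{ij}=[0\ \ I]\,G_i^{-1}\mathcal L(\psi_i\tilde d_j^\top).\tag{C.2}$$

Each $Z_{ij}$ has zero mean. Indeed, its columns are linear combinations of the $2\pi$-periodic functions $\chi_\nu=[0\ \ I]G_i^{-1}\mathcal L(\psi_ie^{\mathrm i\nu s})$, where $|\nu|$ is a frequency of $d_j$. A shift by $\pi/\nu_i$ multiplies $\psi_i$ by $\operatorname{diag}(1,-I)$. Therefore

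$$\chi_\nu(s+\pi/\nu_i)=-e^{\mathrm i\pi\nu/\nu_i}\chi_\nu(s).$$

The factor differs from one because $\nu/\nu_i$ is not an odd integer. The mean is invariant under shifts, so it vanishes.

### Approximation on bounded sets

Fix $r_1,T>0$, and consider an interval $[0,t_1]$ on which $\|\xi-\xi^*\|\le r_1$. All constants below are independent of $\omega$ and $t_1$. By (C.1), the variables $\bar c_i,\bar r_i,\bar q_i,\bar\Sigma_i$ are uniformly bounded there for $\omega\ge1$, and $\bar\Sigma_i(s)\succeq e^{-s}I$.

Suppose provisionally that $\|\hat\theta\|\le\Theta$ on this interval. Then $\|\xi'\|\le D_\Theta/\omega$. Here $D_\Theta$ denotes constants that may depend on $\Theta$, and $D_0$ denotes constants that do not. If $f(\xi,s)$ is bounded and Lipschitz in $\xi$ on the ball, uniformly in $s$, then

$$\Big\|\int_0^se^{-(s-s_1)}f(\xi(s_1),s_1)\,ds_1-\big(\mathcal Lf(\xi(s),\cdot)\big)(s)\Big\|\le D_0e^{-s}+\frac{D_\Theta}\omega.$$

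Apply this first to $\bar c_i,\bar r_i$ and then to $\bar\Sigma_i,\bar q_i$. Each of these differs from its periodic counterpart, evaluated at $(\xi(s),s)$, by at most

$$D_0(1+s)e^{-s}+D_\Theta/\omega.\tag{C.3}$$

On the ball, $\Sigma_i^\circ\succeq2\gamma I$ for some $\gamma>0$. Choose $s_0$ such that $D_0(1+s)e^{-s}\le\gamma/2$ for $s\ge s_0$. If $D_\Theta/\omega\le\gamma/2$, then $\bar\Sigma_i\succeq\min\{\gamma,e^{-s_0}\}I$ throughout. Since $\hat\theta_i=\bar\Sigma_i^{-1}\bar q_i$, this gives $\|\hat\theta\|\le\Theta_0$ with $\Theta_0$ independent of $\Theta$.

Take $\Theta=\Theta_0+1$ and then $\omega$ large. As $\hat\theta(0)=0$, continuity shows that the provisional bound is never reached. In particular, the solution can be continued as long as $\xi$ stays in the ball, and $\hat\theta_i-\theta_i^\circ$ obeys a bound of the form (C.3).

Let $f_0$ be the vector field of the full-information loop, which is globally Lipschitz, and let $\varphi_t$ be its flow. By (C.2),

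$$\dot\xi=f_0(\xi)+g(\xi,\omega t)+O\big((1+\omega t)e^{-\omega t}+\omega^{-1}\big).$$

The function $g$ collects the terms $B_id_i$ and $-\tau_i^{-1}Z_{ij}\theta_{ij}$. It is $2\pi$-periodic with zero mean in its second argument, and Lipschitz in $\xi$ on the ball. Since $\dot\xi$ is bounded, the integral of $g(\xi(t),\omega t)$ over a full period is $O(\omega^{-2})$. So the last two terms have integral $O(\omega^{-1})$ over any interval of length at most $T$. Gronwall's inequality gives a constant $D_1$ such that

$$\|\xi(t)-\varphi_{t-t_0}(\xi(t_0))\|\le D_1/\omega,\qquad0\le t_0\le t\le\min\{t_1,t_0+T\}.\tag{C.4}$$

### Equivalence

Assume (i), with constants $M$ and $\lambda$. Choose $T$ with $Me^{-\lambda T}=\frac12$, and put $r_1=Mr+1$. As long as $\xi$ stays in the ball, (C.4) and induction give

$$\|\xi(kT)-\xi^*\|\le2^{-k}\|\xi(0)-\xi^*\|+2D_1/\omega.$$

For $t\in[kT,(k+1)T]$, it follows that

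$$\|\xi(t)-\xi^*\|\le M2^{-k}\|\xi(0)-\xi^*\|+(2M+1)D_1/\omega.$$

For large $\omega$ the right-hand side is less than $r_1$, so $\xi$ never leaves the ball. This proves (8) with $M'=2M$ and $\lambda'=(\ln2)/T$.

Conversely, assume (ii), and fix $\xi(0)$ and $T$. By (8), the solutions stay in one ball for all large $\omega$. By (C.4), they converge on $[0,T]$ to $\varphi_t(\xi(0))$ as $\omega\to\infty$. Passing to the limit in (8) gives $\|\varphi_t(\xi(0))-\xi^*\|\le M'e^{-\lambda't}\|\xi(0)-\xi^*\|$. Since $\xi(0)$ and $T$ are arbitrary, (i) follows. ∎
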